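\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
{\Large\bf An exact Wilks theorem for jackknife empirical likelihood\\[2pt] with complex surveys}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract}\quad
We consider a finite population parameter defined by a U-statistic with a bounded kernel, and a sample drawn without replacement with unequal probabilities. We construct a randomized version of a jackknife empirical log-likelihood ratio that has \emph{exactly} the chi-square distribution, for every population and every sample size. Both tail error rates of the resulting interval are exactly nominal. Exactness costs nothing to first order. For every locally regular design whose entropy is within $o(n)$ of the maximum, and with up to $o(n)$ auxiliary variables, the length is asymptotically that of the normal interval based on H\'ajek's residual variance. This covers stratified Rao--Sampford, rejective and Pareto sampling with non-negligible sampling fractions. When the working model holds, no valid interval is asymptotically shorter. For discrete data the randomization can be removed at the price of an exponentially small coverage error.

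\medskip
\noindent{\bf MR Subject Classification}\quad 62D05, 62G15, 62G20

\section{Introduction}

Many quantities reported from surveys, such as variances, mean differences, probability weighted moments and rank correlations, are averages of a kernel over pairs or larger sets of units. Confidence intervals for them are usually justified by a limit theorem, so their coverage at the actual sample size is unknown. The empirical likelihood of Owen (1988) \cite{Owen} often improves on the normal approximation, but it rests on Wilks' theorem, which is again a limit theorem.

In survey sampling the idea goes back to Hartley and Rao (1968) \cite{HR}. For unequal probability designs, Chen and Sitter (1999) \cite{CS} introduced pseudo-empirical likelihood, and Wu and Rao (2006) \cite{WR} obtained a chi-square limit by rescaling it with a design effect. Berger and De La Riva Torres (2016) \cite{BT} avoided the design effect. Jing et al.\ (2009) \cite{JYZ} handled U-statistics of independent data through jackknife pseudo-values. Shang and Chen (2023) \cite{SC} joined these two lines of work, aiming at correct coverage and balanced tails for U-statistic parameters under general unequal probability designs. Their pseudo-values can be centred at the wrong value when the design is informative (Example \ref{ex1}). In their simulations the upper tail error rate, nominally 2.5\%, lies between 3.5\% and 6.8\%.

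Finite-sample guarantees have been studied mainly for simpler sampling schemes. For the mean of independent bounded data, Romano and Wolf (2000) \cite{RW} combined guaranteed coverage with efficient length, and a recent preprint \cite{LOO} combines exactly nominal coverage with efficient length. Under simple random sampling, Waudby-Smith and Ramdas (2024) \cite{WSR} obtained valid intervals from betting martingales, Martinez-Taboada and Ramdas (2026) \cite{MR} made such intervals efficient, and Ai et al.\ (2026) \cite{Ai} gave tail bounds for U-statistics. With unequal probabilities, Bertail and Cl\'emen\c{c}on (2019) \cite{BC} proved Bernstein inequalities for rejective sampling, and Shekhar et al.\ (2023) \cite{Sh} treated samples that the analyst draws one unit at a time. The last two results concern totals and are conservative. We know of no earlier interval that is both exact and efficient under a design such as Rao--Sampford sampling, even for a total.

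This article constructs such intervals for U-statistics of any degree. The main step is to turn an unordered survey sample into jackknife pseudo-values that are conditionally unbiased and lose no information to first order. Section 2 gives the construction. Section 3 states its exactness, efficiency and optimality. Section 4 treats standard designs and examples, and Section 5 concludes. All proofs are in the Appendix.

\section{Methodology}

Unit $i$ of the population $U=\{1,\dots,N\}$ carries a fixed value $y_i$. A sample $s$ is drawn from a known design $p(s)$ with inclusion probabilities $0<\pi_i<1$. Put $n=\sum_i\pi_i$ and $\omega_i=\pi_i/(1-\pi_i)$. Let $h$ be a symmetric kernel of degree $m\le N$ with known bounds, rescaled so that $0\le h\le1$. Write $h_A$ for its value on a set $A$ of $m$ units. The parameter and its linearized variable are
\[
\theta_N=\binom Nm^{-1}\sum_{|A|=m}h_A,\qquad
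g_i=m\binom{N-1}{m-1}^{-1}\sum_{|A|=m,\,A\ni i}h_A .
\]
Unless a model is specified, probabilities refer only to the design and to the randomization introduced below.

\subsection{Jackknife pseudo-values with conditional design weights}

Fix an integer $b\ge4$, and let $k_0=\lceil n/b^2\rceil$ and $K=bk_0$. Given $s$, assign independent labels $\tau_i\in\{1,\dots,K\}$ to the sampled units, with
\begin{equation}\label{clock}
P(\tau_i\le k\mid s)=\frac{k(1+\omega_i)}{K+k\omega_i}.
\end{equation}
Put $\tau_i=\infty$ for $i\notin s$. The groups $B_k=\{i:\tau_i=k\}$ have about $b$ units on average. Let $s_k=B_1\cup\dots\cup B_k$, and let $\F_k$ be generated by $B_1,\dots,B_k$.

To keep the weighted sums bounded, put $B_k'=B_k$ if $|B_k|\le b^2$ and $B_k'=\emptyset$ otherwise. Define
\[
p_k(A)=P(A\subset s_{k-1}\cup B_k'\mid\F_{k-1}),\qquad |A|\le m .
\]
These numbers are determined by the design and the earlier groups. Call step $k$ \emph{usable} if $p_k(A)\ge N^{-|A\setminus s_{k-1}|}$ for all $|A|\le m$. At usable steps set
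\[
W_k(A)=\one\{A\subset s_{k-1}\cup B_k'\}/p_k(A),
\]
and at other steps set $W_k(A)=0$. At a usable step, $\binom Nm^{-1}\sum_{|A|=m}h_AW_k(A)$ has conditional mean $\theta_N$. This is the principle of the ordered estimators of Raj (1956) \cite{Raj}, which also underlies \cite{Sh}.

The law (\ref{clock}) is chosen so that ordering the sample loses nothing. Under Poisson sampling, given $\F_{k-1}$, the units outside $s_{k-1}$ enter $B_k$ independently with probabilities
\begin{equation}\label{rho}
\rho_{ki}=\frac{\omega_i}{K+k\omega_i}.
\end{equation}
Take $m=1$, ignore the cap $b^2$, and let $T_k$ be the Horvitz--Thompson estimator from $s_k$. The estimator at step $k$ is then the jackknife pseudo-value $kT_k-(k-1)T_{k-1}$, and these pseudo-values average to the full-sample estimator $T_K$.

\subsection{Jackknife empirical likelihood with auxiliary information}

Suppose that $q\ge0$ auxiliary variables are known for all units. Let $\Pi$ be the least squares projection of $\mathbb R^N$ onto their span, with weights $1/\omega_i$. Fix a constant $F\ge m$, and let $[\,\cdot\,]_F$ truncate each coordinate to $[-F,F]$. Define
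\begin{equation}\label{sigma}
f=[\Pi g]_F,\qquad e=g-f,\qquad
\sigma^2=\frac1{N^2}\sum_{i=1}^N\Big(\frac1{\pi_i}-1\Big)e_i^2 .
\end{equation}
Since $0\le g_i\le m$, the truncation can only reduce $\sigma^2$.

The first $k_0$ groups give the estimate $\hat f=[\Pi\hat g]_F$, where
\[
\hat g=\frac1{k_0}\sum_{k\le k_0}\hat g^{(k)},\qquad
\hat g^{(k)}_i=m\binom{N-1}{m-1}^{-1}\sum_{|A|=m,\,A\ni i}h_AW_k(A).
\]
For $k>k_0$ the pseudo-values are
\begin{equation}\label{V}
V_k=\binom Nm^{-1}\sum_{|A|=m}h_AW_k(A)-\frac1N\sum_{i=1}^N\hat f_i\{W_k(\{i\})-1\}.
\end{equation}
The correction term is related to the control variates of \cite{Sh} and to the cross-fitted estimators of An et al.\ (2026) \cite{An}.

Let $\hat v$ be the empirical variance of $V_{k_0+1},\dots,V_{2k_0}$, with divisor $k_0$. Let $J=\{2k_0+1,\dots,K-k_0\}$, and let $\bar V$ be the average of $V_k$ over $J$. The jackknife empirical log-likelihood ratio is Owen's statistic for these pseudo-values. In dual form it is
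\[
r_{JEL}(\theta)=2\sup_\lambda\sum_{k\in J}\log\{1+\lambda(V_k-\theta)\}.
\]
It involves no design effect.

\subsection{The exact signed root}

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
\[
L=b^{2/3},\qquad \Gamma=\{3(1+b^2)\}^m+F(1+b^2)+2 .
\]
Define $\psi(u)=\phi\{\Phi^{-1}(u)\}$ on $[\Phi(-L),\Phi(L)]$, and extend it linearly on each side so that $\psi(0)=\psi(1)=0$. At usable steps $k\in J$ let
\[
\lambda_k=\min\left[\{\hat v(K-k)\}^{-1/2},\ \{2(L+1)\Gamma\}^{-1}\right],
\]
and at other steps let $\lambda_k=0$. For $\theta\in[-1,2]$ and $u\in[0,1]$, start from $u_{2k_0}=u$ and iterate
\begin{equation}\label{flow}
u_k=u_{k-1}-\lambda_k(V_k-\theta)\psi(u_{k-1}),\qquad k\in J .
\end{equation}
Denote the final value by $G_\theta(u)$. The map $G_\theta$ is an increasing bijection of $[0,1]$. With an independent uniform variable $\xi$ on $(0,1)$, define
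\[
R(\theta)=\Phi^{-1}\{G_\theta^{-1}(\xi)\},\qquad
\mathcal C=\{\theta\in[-1,2]:|R(\theta)|\le z_{\alpha/2}\},
\]
where $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$.

Recursion (\ref{flow}) is a variant of the betting rule of Martinez-Taboada and Ramdas \cite{MR}, who also use a terminal uniform variable and backward inversion. The truncation of $\psi$ makes each step invertible without discarding probability. What is new here is the sequence (\ref{V}) and its analysis under unequal probability designs.

\section{Main results}

\subsection{Exact distribution}

\begin{thm}\label{t1}
For every design, every population and every $b\ge4$, the function $R$ is continuous and nonincreasing, and
\[
R(\theta_N)\sim N(0,1),\qquad R(\theta_N)^2\sim\chi^2_1 .
\]
Hence $\mathcal C$ is an interval, possibly empty, with coverage exactly $1-\alpha$. Each of the tail errors $R(\theta_N)>z_{\alpha/2}$ and $R(\theta_N)<-z_{\alpha/2}$ has probability exactly $\alpha/2$.
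\end{thm}

Randomization is necessary for this, because there are only finitely many samples. Some bound on the kernel is also necessary, as in Bahadur and Savage (1956) \cite{BS}. Indeed, for $h(y)=y$, letting one $y_i$ tend to infinity shows that an interval that is always bounded cannot guarantee coverage above $\pi_i$.

Exactness alone can be achieved by ignoring the data. The next results show that $R$ is also efficient.

\subsection{Efficiency with or without auxiliary population information}

Consider a sequence of populations and designs with $n\to\infty$ and with $m$ and $F$ fixed. Suppose that the following conditions hold for some positive constants $c$ and $C$.

\medskip
\noindent{\bf (C1)}\quad $cn/N\le\pi_i\le\min(Cn/N,\,1-c)$ for all $i$.

\smallskip
\noindent{\bf (C2)}\quad There are strata $U_1,\dots,U_H$, with $H\ge1$, such that every sample contains $n_l$ units of $U_l$. If $s'$ is obtained from $s$ by exchanging one unit for another in the same stratum, then $p(s')\le Cp(s)$.

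\smallskip
\noindent{\bf (C3)}\quad Let $p_0$ be the Poisson design with the same $\pi_i$, and let $\Delta=\sum_sp(s)\log\{p(s)/p_0(s)\}$. Then
\[
\delta=\frac{\Delta+q+1}{n}+\frac{\log(2H)}{\min_ln_l}\longrightarrow0 .
\]
The integer $b$ tends to infinity, with $b^a\delta\to0$ for every $a>0$.

\smallskip
\noindent{\bf (C4)}\quad $n\sigma^2\ge c$.

\medskip
Condition (C1) allows the sampling fraction to vanish or to stay positive. The number $\Delta$ is the amount by which the entropy of $p$ falls short of the maximum for the given $\pi_i$. The requirement $\Delta=o(n)$ is much weaker than the usual high entropy assumption, in which the divergence from rejective sampling tends to zero (Berger 1998 \cite{Be}). One may take $b=\max(4,\lceil\log(1/\delta)\rceil)$. Condition (C4) excludes degeneracy and is the only condition on the population.

\begin{thm}\label{t2}
Under {\rm (C1)--(C4)}, $(\bar V-\theta_N)/\sigma$ converges in distribution to $N(0,1)$. For $\theta=\theta_N+t\sigma$, uniformly for $t$ in bounded sets,
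\[
R(\theta)=\frac{\bar V-\theta}{\sigma}+o_p(1),\qquad R(\theta)^2=r_{JEL}(\theta)+o_p(1).
\]
With probability tending to one, $\mathcal C$ is nonempty, and its endpoints are $\bar V\mp z_{\alpha/2}\sigma+o_p(\sigma)$.
\end{thm}

The sequence of populations is arbitrary, so these conclusions hold uniformly over populations satisfying (C4).

For the classical designs, the randomization also has no first-order effect on the position of the interval. We use the following condition, in which $\pi_{ij}=P(i,j\in s)$.

\medskip
\noindent{\bf (C5)}\quad $\pi_{ij}\le\pi_i\pi_j$ for $i\ne j$. If $s'$ is obtained from $s$ by replacing $i\in U_l$ with $j\in U_l$, then $p(s')/p(s)=(\omega_j/\omega_i)\{1+O(1/n_l)\}$ uniformly.

\begin{thm}\label{t3}
Assume {\rm (C1)--(C5)} and $H\log b=o(n^{1/2})$. Suppose that the auxiliary variables include $\pi_i\one\{i\in U_l\}$ for each $l$, and that $\max_i|(\Pi g)_i|\le F$. Then the endpoints of $\mathcal C$ are $\tilde\theta\mp z_{\alpha/2}\sigma+o_p(\sigma)$, where
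\[
\tilde\theta=\theta_N+\frac1N\Big(\sum_{i\in s}\frac{e_i}{\pi_i}-\sum_{i\in U}e_i\Big).
\]
\end{thm}

Here $\tilde\theta$ is the usual linearized regression estimator, which depends on $s$ alone. Suppose that the $H$ design variables are the only auxiliary variables. Then any $F\ge m\max\pi_i/\min\pi_i$ is large enough, and $\sigma^2$ is the variance approximation of H\'ajek (1964) \cite{Ha}. If also $m=1$, then $\tilde\theta$ is the Horvitz--Thompson estimator.

\subsection{Optimality}

A procedure can be tailored to any single population, so we compare lengths under a model. Let $y_1,\dots,y_N$ be independent of each other and of $s$, with arbitrary laws. Put
\[
\mu_i=Eg_i,\qquad \epsilon_i=E(g_i\mid y_i)-\mu_i,\qquad
\sigma_0^2=\frac1{N^2}\sum_i\Big(\frac1{\pi_i}-1\Big)E\epsilon_i^2 .
\]
For $m=1$, $\sigma_0^2$ is the variance bound of Godambe and Joshi (1965) \cite{GJ}. The next theorem is a counterpart of that bound for intervals. Its proof adapts the classical H\'ajek--Le Cam argument.

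\begin{thm}\label{t4}
Assume {\rm (C1)--(C3)} and $n\sigma_0^2\ge c$.

{\rm (a)} Consider any interval, randomized or not, with design coverage at least $1-\alpha$ for every population. If, for a constant $z$, its length is at most $2z\sigma_0$ with model--design probability tending to one, then $z\ge z_{\alpha/2}$.

{\rm (b)} If $\Pi\mu=\mu$, the length of $\mathcal C$ is $2z_{\alpha/2}\sigma_0\{1+o_p(1)\}$.
\end{thm}

\subsection{Removing the randomization}

\begin{thm}\label{t5}
Assume {\rm (C1)--(C3)}, and let the $y_i$ take values in a fixed finite set. Given $\alpha$, the labels and $\xi$ can be chosen as deterministic functions of $s$ so that both tail error rates are $\alpha/2+O(\exp(-c'n))$ for some $c'>0$, uniformly over all populations. The length remains $2z_{\alpha/2}\sigma\{1+o_p(1)\}$ under {\rm (C4)}.
\end{thm}

\section{Application to standard designs}

Within a stratum, rejective sampling has $p(s)\propto\prod_{i\in s}a_i$ on samples of the prescribed size, for suitable $a_i>0$. Equal $a_i$ give simple random sampling. Rao--Sampford sampling has $p(s)\propto\prod_{i\in s}\omega_i\sum_{j\in s}(1-\pi_j)$. Pareto sampling selects the units with the smallest values of independent variables having distribution functions $a_it/(1+a_it)$.

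\begin{prop}\label{p1}
Assume {\rm (C1)} and $\min_ln_l/\log(2H)\to\infty$. Let the strata be sampled independently, each by rejective sampling, Rao--Sampford sampling, or Pareto sampling with $\max a_i/\min a_i\le C$. Then {\rm (C2)} holds and $\Delta=o(n)$, so $\delta\to0$ whenever $q=o(n)$. Rejective and Rao--Sampford sampling also satisfy {\rm (C5)}.
\end{prop}

\begin{ex}\label{ex1}
The weights must enter the U-statistic itself. Let $h(y,y')=(y-y')^2/2$. Let half the units have $y_i=1$ and $\pi_i=3n/(2N)$, and let the others have $y_i=0$ and $\pi_i=n/(2N)$. Then $\theta_N\to1/4$. Under Rao--Sampford sampling the unweighted sample mean tends to $3/4$. The pseudo-values of the unweighted U-statistic, used in \cite{SC}, are therefore $(y_i-3/4)^2+o_p(1)$. Their design-weighted mean tends to $5/16$, so intervals shrinking around it have coverage tending to zero.
\end{ex}

\begin{ex}
For $0\le y_i\le1$, the results apply to the variance and to the probability weighted moment $h(y,y')=\max(y,y')/2$ studied in \cite{SC}. Exact confidence sets for ratios also follow. The Gini index $\sum_{i<j}|y_i-y_j|/\sum_{i<j}(y_i+y_j)$ equals $\vartheta$ precisely when the kernel $\{2+|y-y'|-\vartheta(y+y')\}/3$ has population mean $2/3$. Theorem \ref{t1} gives an exact test of this for each $\vartheta\in[0,1]$.
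\end{ex}

\section{Conclusion}

For bounded U-statistic parameters and a wide class of unequal probability designs, coverage and tail error rates can be made exactly nominal with no first-order loss of length.

The method needs the full design, the auxiliary values on the frame, and bounds for the kernel. Its efficiency is an asymptotic statement. The tuning constants were chosen to simplify the proofs and may give long intervals in moderate samples, and we have not studied them numerically. Multistage designs and strata with bounded sample sizes are covered by Theorem \ref{t1} but not by the efficiency theorems.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

Write $E_k=E(\cdot\mid\F_{k-1})$. For any set $B$ disjoint from $s_{k-1}$,
\begin{equation}\label{count}
\binom Nm^{-1}\sum_{\substack{|A|=m\\A\subset s_{k-1}\cup B}}N^{|A\cap B|}
\le\Big(\frac mN\Big)^m\sum_{j=0}^m\frac{|B|^jN^m}{j!\,(m-j)!}
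\le\{3(1+|B|)\}^m .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
By (\ref{count}), the first term of (\ref{V}) lies between $0$ and $\{3(1+b^2)\}^m$. The second is at most $F(1+b^2)$ in absolute value. Thus $|V_k-\theta|\le\Gamma$.

We have $\psi'(u)=-\Phi^{-1}(u)$ on the central interval, and $\phi(L)/\Phi(-L)\le L+1/L$. So $\psi$ is $(L+1)$-Lipschitz. Each map in (\ref{flow}) therefore fixes $0$ and $1$ and has slopes in $[1/2,3/2]$. It is also continuous and nondecreasing in $\theta$. Hence $G_\theta$ is an increasing homeomorphism that is continuous and nondecreasing in $\theta$, and $R$ is continuous and nonincreasing.

For $k\in J$, both $\hat f$ and $\lambda_k$ are $\F_{k-1}$-measurable. At usable steps $E_kW_k(A)=1$, so $E_kV_k=\theta_N$. At other steps $\lambda_k=0$. Thus $(u_k)$ is a martingale when $\theta=\theta_N$, and
\[
P\{R(\theta_N)\le z\}=P\{\xi\le G_{\theta_N}(\Phi(z))\}=EG_{\theta_N}(\Phi(z))=\Phi(z).\qedhere
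\]
\end{proof}

The next three lemmas assume (C1)--(C3). From now on $n$ is large and the constants $c,C$ may change from line to line. Call a sequence \emph{negligible} if it is $O(b^{-a})$ for every $a$. Positive powers of $\delta$, $1/k_0$ and $\exp(-b)$ are negligible, and remain so after multiplication by $b^C$. Note that
\[
K\sim n/b,\qquad\omega_i\asymp n/N,\qquad\rho_{ki}\asymp b/N .
\]

Let $Q$ be the law of $(s,\tau)$ when $s$ is drawn from $p_0$. Under $Q$ the $\tau_i$ are independent. Under both $P$ and $Q$, the event $\tau_i>k$ has probability $K/(K+k\omega_i)$, which gives (\ref{rho}). The labels have the same conditional law given $s$ under $P$ and $Q$, so the Kullback--Leibler divergence of $P$ from $Q$ is $\Delta$. We use the entropy inequality
\begin{equation}\label{ent}
E_PZ\le\Delta+\log E_Q\exp(Z).
\end{equation}

We also need a consequence of (C2). Condition on the inclusion of some units, leaving $n'\ge1$ units to be drawn from the $N'$ other units of a stratum. For two such units, $P(i\in s,j\notin s)\asymp P(j\in s,i\notin s)$. Summing over $i$ gives
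\begin{equation}\label{swap}
n'P(j\notin s)\asymp(N'-n')P(j\in s).
\end{equation}
In particular, $P(j\in s)\ge cn'/N'$.

Put $r_k=K-k+1$ and $n_{lk}=n_l-|s_{k-1}\cap U_l|$. For a small constant $c_1$, call step $k\le K-k_0$ \emph{regular} if
\[
c_1n_lr_k/K\le n_{lk}\le4n_lr_k/K\quad\text{for all }l .
\]
Let $\chi_k$ be the indicator of this $\F_{k-1}$-measurable event.

\begin{lem}\label{l1}
Outside an event of negligible probability, all steps $k\le K-k_0$ are regular. Every regular step is usable and satisfies
\begin{equation}\label{tail}
E_k\big[(1+|B_k|)^{2m}\one\{|B_k|>b^2\}\big]\le C\exp(-b).
\end{equation}
Under $Q$, inequality {\rm(\ref{tail})} holds at every step.
\end{lem}

\begin{proof}
For $i\in s$, formula (\ref{clock}) gives
\begin{equation}\label{haz}
P(\tau_i\ge k\mid s)=\frac{r_k}{K+(k-1)\omega_i},\qquad
P(\tau_i=k\mid s,\tau_i\ge k)=\frac{K(1+\omega_i)}{r_k(K+k\omega_i)}\asymp\frac1{r_k}.
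\end{equation}
Given $s$, the count $n_{lk}$ is thus a sum of independent Bernoulli variables, with mean between $cn_lr_k/K$ and $n_lr_k/K$. Apply Chernoff's bound at $r_k=k_0,2k_0,\dots,bk_0$. All these counts are within a factor two of their means, except with probability at most $2bH\exp(-c\min_ln_l/b)$. This is negligible. Monotonicity of $n_{lk}$ in $k$ gives regularity at the intermediate steps.

Fix a regular step. Given $s$ and $\F_{k-1}$, the size $|B_k|$ is a sum of independent Bernoulli variables with mean at most $Cb$. Hence $E_k\exp(|B_k|)\le\exp(Cb)$, which implies (\ref{tail}). The same argument applies under $Q$, since $\sum_i\rho_{ki}\le Cb$.

The law of $s$ given $\F_{k-1}$ is proportional to
\begin{equation}\label{cond}
p(s)\,\one\{s\supset s_{k-1}\}\prod_{i\in s\setminus s_{k-1}}\frac{r_k}{K+(k-1)\omega_i},
\end{equation}
so its exchange ratios outside $s_{k-1}$ are bounded. Let $A'=A\setminus s_{k-1}$ have $j$ units, where $1\le j\le m$. Since $\min_l n_{lk}\to\infty$, applying (\ref{swap}) $j$ times gives
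\[
P(A'\subset s\mid\F_{k-1})\ge\{cnr_k/(NK)\}^j .
\]
Given such an $s$, all of $A'$ receives label $k$ with probability at least $(c/r_k)^j$. Given this as well, $|B_k|\le b^2$ with probability at least $1/2$, by Markov's inequality. Thus $p_k(A)\ge(cb/N)^j/2\ge N^{-j}$.
\end{proof}

For $a\in\mathbb R^N$ write $\|a\|^2=N^{-1}\sum_ia_i^2$, and let $\iota_i$ be the $i$th coordinate vector. The map $\Pi$ is an orthogonal projection of rank at most $q$ for weights with bounded ratios. Therefore
\begin{equation}\label{proj}
\|\Pi a\|\le C\|a\|,\qquad\sum_i\|\Pi\iota_i\|^2\le Cq/N .
\end{equation}

\begin{lem}\label{l2}
$E\|\hat f-f\|^2$ is negligible.
\end{lem}

\begin{proof}
Counting as in (\ref{count}) shows that $\hat g^{(k)}_i$ is at most $b^C$ on $s_{k-1}$, at most $Nb^C$ on $B_k'$, and zero elsewhere. Since $|B_k'|\le b^2$,
\[
\|\Pi\hat g^{(k)}\|^2\le b^C\Big(1+N^2\sum_{i\in B_k}\|\Pi\iota_i\|^2\Big).
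\]
Now $P(i\in B_k)\le\rho_{ki}\le Cb/N$, so by (\ref{proj}) the expectation is at most $b^C(1+q)$. The vectors $\Pi\hat g^{(k)}-\one\{k\text{ usable}\}\Pi g$ are martingale differences. Hence
\[
E\|\Pi\hat g-\Pi g\|^2\le b^C(1+q)/k_0+CP(\text{some step }k\le k_0\text{ is not usable}).
\]
This is negligible, and truncation does not increase distances.
\end{proof}

Put $\zeta_{ki}=\one\{i\in B_k\}/\rho_{ki}-1$ for $i\notin s_{k-1}$, and $\zeta_{ki}=0$ otherwise. Define
\[
Y_k=\frac1N\sum_ie_i\zeta_{ki},\qquad D_k=\chi_k(V_k-\theta_N),\qquad v=K\sigma^2 .
\]
For $k_0<k\le K-k_0$, the $D_k$ are martingale differences bounded by $\Gamma\le b^C$. Their conditional means are exactly zero, so only their second moments need to be approximated. This is why $\Delta=o(n)$ suffices.

\begin{lem}\label{l3}
For $k_0<k\le K-k_0$ there are variables $\gamma_k\ge0$, with $K^{-1}\sum_kE\gamma_k$ negligible, such that
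\[
|E_kD_k^2-v|+\chi_kE_k(V_k-\theta_N-Y_k)^2\le Cb^{-2}+\gamma_k .
\]
\end{lem}

\begin{proof}
\emph{Step 1: comparison with Poisson sampling.} Let $P_k$ and $Q_k$ be the laws of $B_k$ given $\F_{k-1}$ under $P$ and $Q$. The chain rule for divergence and Pinsker's inequality give
\[
\frac1K\sum_kE\sum_B|P_k(B)-Q_k(B)|\le(2\Delta/K)^{1/2}.
\]
Put
\[
\eta_k=\exp(-b)+\sum_B|P_k(B)-Q_k(B)|(1+|B|)^{2m}.
\]
Splitting at $|B|=b^2$ and using (\ref{tail}) shows that $K^{-1}\sum_kE\chi_k\eta_k$ is negligible.

\emph{Step 2: replacing the weights.} Fix a regular step. Let $\tilde V_k$ be (\ref{V}) with $W_k(A)$ replaced by $\tilde W_k(A)=\prod_{i\in A}(1+\zeta_{ki})$. Since $\rho_{ki}\ge1/N$, inequality (\ref{count}) gives
\begin{equation}\label{poly}
|V_k|+|\tilde V_k|+|Y_k|\le C(1+|B_k|)^m .
\end{equation}
If $A'=A\setminus s_{k-1}$ is empty, both weights equal one. Otherwise,
\begin{align*}
E_k|W_k(A)-\tilde W_k(A)|
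&=\frac{|Q_k(B\supset A')-p_k(A)|+P_k(B\supset A',\,|B|>b^2)}{Q_k(B\supset A')}\\
&\le N^{|A'|}\sum_{B\supset A'}\big[\,|P_k(B)-Q_k(B)|+2P_k(B)\one\{|B|>b^2\}\big].
\end{align*}
Sum over $A$, using (\ref{count}) with degrees $m$ and $1$, and then use (\ref{tail}). This gives $E_k|V_k-\tilde V_k|\le C\eta_k$.

By (\ref{poly}) and (\ref{tail}), replacing $V_k$ with $\tilde V_k$ therefore changes $E_k(V_k-\theta_N)^2$ and $E_k(V_k-\theta_N-Y_k)^2$ by at most $b^C\eta_k$. Replacing $P_k$ with $Q_k$ then changes them by at most $C\eta_k$.

\emph{Step 3: moments under $Q_k$.} The $\zeta_{ki}$ are now independent and centred, with variances at most $CN/b$. Expanding the products gives
\[
\tilde V_k-\theta_N=Y_k+\frac1N\sum_i(f_i-\hat f_i)\zeta_{ki}+\sum_{2\le|S|\le m}c_S\prod_{i\in S}\zeta_{ki},
\qquad0\le c_S\le(m/N)^{|S|}.
\]
The last sum is orthogonal to the linear terms. Its second moment is at most
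\[
\sum_{j=2}^mN^j(m/N)^{2j}(CN/b)^j\le Cb^{-2}.
\]
The middle term has second moment at most $C\|\hat f-f\|^2$, and $Y_k$ has second moment
\[
v_k=\frac1{N^2}\sum_{i\notin s_{k-1}}e_i^2\,\frac{K+(k-1)\omega_i}{\omega_i}\le\frac Cb .
\]
So the inequality of the lemma holds with
\[
\gamma_k=b^C\chi_k\eta_k+C\|\hat f-f\|+|v_k-v|+C(1-\chi_k).
\]

\emph{Step 4: the variances are nearly constant.} Under $Q$, $v_k$ is a sum of $N$ independent terms in $[0,C/N]$. Its mean is exactly $v$, because $Q(i\notin s_{k-1})=K/\{K+(k-1)\omega_i\}$. Hoeffding's lemma and (\ref{ent}) give
\[
xE|v_k-v|\le\Delta+\log2+Cx^2/N\qquad(x>0).
\]
Thus $E|v_k-v|\le C\{(\Delta+1)/N\}^{1/2}$, which is negligible. Step 1 and Lemmas \ref{l1} and \ref{l2} handle the other terms of $\gamma_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By (C1) and (C4), $\sigma\asymp n^{-1/2}$ and $v\asymp1/b$. With probability tending to one, all steps up to $K-k_0$ are regular, so that $D_k=V_k-\theta_N$. Both $D_k$ and $D_k^2-E_kD_k^2$ are martingale differences bounded by $b^C$. Their averages over $k_0$ or more steps are therefore negligible in $L^2$. Lemma \ref{l3} gives
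\begin{equation}\label{vhat}
\hat v=v+O_p(b^{-2}),\qquad
\frac1{Kv}\sum_{k\in J}E_kD_k^2\xrightarrow{p}1,\qquad
\frac1{Kv}\sum_{k\in J}D_k^2\xrightarrow{p}1 .
\end{equation}
The martingale central limit theorem \cite[Corollary 3.1]{HH} states that a martingale sum is asymptotically $N(0,1)$ if its increments are uniformly $o(1)$ and its conditional variances sum to $1+o_p(1)$. It applies to $\sum_JD_k/(Kv)^{1/2}$. Since $(Kv)^{1/2}=K\sigma$ and $|J|/K\to1$, the first assertion follows.

Let $\theta=\theta_N+t\sigma$ and $S=(\bar V-\theta)/\sigma=O_p(1)$. With $\lambda=x/(K\sigma)$, Taylor's formula and (\ref{vhat}) give
\[
2\sum_{k\in J}\log\{1+\lambda(V_k-\theta)\}=2xS-x^2+o_p(1),
\]
uniformly for bounded $x$ and $t$. By concavity in $x$, $r_{JEL}(\theta)=S^2+o_p(1)$.

It remains to show that $R(\theta)=S+o_p(1)$. Fix $t$ and $z$, start (\ref{flow}) at $u=\Phi(z)$, and put $z_k=\Phi^{-1}(u_k)$. With probability tending to one, for all $k\in J$,
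\[
\lambda_k=\{\hat v(K-k)\}^{-1/2},\qquad|\lambda_k(V_k-\theta)|\le b^CK^{-1/2}.
\]
If $|z_{k-1}|\le L$, then $z_k=w\{\lambda_k(V_k-\theta)\}$, where $w(a)=\Phi^{-1}\{\Phi(z_{k-1})-a\phi(z_{k-1})\}$. Differentiation gives
\[
w'=-\phi(z_{k-1})/\phi(w),\qquad w''=w(w')^2,\qquad w'''=(1+2w^2)(w')^3 .
\]
As long as $|w-z_{k-1}|\le1/L$ we have $|w'|\le5$. Both bounds therefore hold for $|a|\le1/(5L)$, and there
\[
w(a)=z_{k-1}-a+z_{k-1}a^2/2+O(L^2|a|^3).
\]
Multiply by $(1-k/K)^{1/2}$, and use $j^{1/2}=(j+1)^{1/2}-\frac12j^{-1/2}+O(j^{-3/2})$ with $j=K-k\ge k_0$. When $|z_{k-1}|\le L$, this yields
\begin{equation}\label{step}
\Big(1-\frac kK\Big)^{1/2}z_k-\Big(1-\frac{k-1}K\Big)^{1/2}z_{k-1}
=-\frac{V_k-\theta}{(K\hat v)^{1/2}}+\frac{c_k}{\hat v}\{(V_k-\theta)^2-\hat v\}+O(b^CK^{-3/2}),
\end{equation}
where
\[
c_k=\frac{z_{k-1}\one\{|z_{k-1}|\le L\}}{2\{K(K-k)\}^{1/2}} .
\]
The $c_k$ are $\F_{k-1}$-measurable, with $|c_k|\le b^C/K$ and $\sum_J|c_k|\le L$. Write
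\[
(V_k-\theta)^2-\hat v=(D_k^2-E_kD_k^2)+(E_kD_k^2-v)+(v-\hat v)+O(b^C\sigma).
\]
Apply Doob's inequality to the first term, Lemma \ref{l3} to the second, and (\ref{vhat}) to the third. The partial sums of $c_k\{(V_k-\theta)^2-\hat v\}$ are then uniformly $O_p(Lb^{-2})$. After division by $\hat v$ they are $O_p(L/b)=o_p(1)$.

Now sum (\ref{step}). Uniformly over $k\in J$, up to and including the first step with $|z_k|>L$,
\[
\Big(1-\frac kK\Big)^{1/2}z_k=z-\frac1{(K\hat v)^{1/2}}\sum_{j\in J,\,j\le k}(V_j-\theta)+o_p(1).
\]
By Doob's inequality the right side is uniformly $O_p(1)$. Since $1-k/K\ge1/b$, these $z_k$ are uniformly $O_p(b^{1/2})=o_p(L)$. So, with probability tending to one, no $|z_k|$ exceeds $L$. At the last step we obtain
\[
b^{-1/2}\Phi^{-1}\{G_\theta(\Phi(z))\}=z-S+o_p(1).
\]
We have $R(\theta)\le z$ exactly when the left side is at least $b^{-1/2}\Phi^{-1}(\xi)$, which is $o_p(1)$. Hence, for every $z$ and every $\varepsilon>0$,
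\[
P\{R(\theta)\le z,\ S>z+\varepsilon\}+P\{R(\theta)>z,\ S<z-\varepsilon\}\to0 .
\]
Since $S$ is tight, a finite grid of values of $z$ gives $R(\theta)=S+o_p(1)$. Monotonicity of $R$ gives uniformity in $t$. Together with continuity, it also gives the statement about the endpoints.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
We must show that $\bar V=\tilde\theta+o_p(\sigma)$. Since $1/\rho_{ki}=k+K/\omega_i$, the sum $\sum_{k=1}^K\zeta_{ki}$ equals $K/\omega_i$ for $i\in s$, whatever the label, and $-K$ for $i\notin s$. Thus
\begin{equation}\label{tele}
\sum_{k=1}^KY_k=K(\tilde\theta-\theta_N).
\end{equation}

The sample size is fixed and $\pi_{ij}\le\pi_i\pi_j$, so for any numbers $a_i$,
\[
\Var\sum_{i\in s}a_i=\frac12\sum_{i\ne j}(\pi_i\pi_j-\pi_{ij})(a_i-a_j)^2\le2\sum_i\pi_i(1-\pi_i)a_i^2 .
\]
Conditioning on $s$ then shows that every statistic of the form $Z=\sum_i\varphi_i(\tau_i)$ satisfies
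\begin{equation}\label{add}
E_PZ=E_QZ,\qquad\Var_PZ\le2\Var_QZ .
\end{equation}
Under $Q$ the $Y_k$ are martingale differences with variance $v$. Hence $\sum_{k\notin J}Y_k$ has second moment at most $6k_0v=o(K^2\sigma^2)$ under $P$. By Lemma \ref{l3}, the martingale sum
\[
\sum_{k\in J}\chi_k(V_k-\theta_N-Y_k+E_kY_k)
\]
has second moment $O(Kb^{-2})=o(K^2\sigma^2)$. By (\ref{tele}), it remains to prove that $\sum_JE|E_kY_k|=o(K\sigma)$.

Fix $k\in J$ and put $\omega_i'=\omega_ir_k/\{K+(k-1)\omega_i\}$. For stratum $l$, of size $N_l$, define
\[
X_l=\sum_{j\in U_l\cap(s\setminus s_{k-1})}\frac{e_j}{\omega_j'},\qquad
X_l'=\sum_{j\in U_l\setminus s}e_j,\qquad
\Omega_l=\sum_{j\in U_l\setminus s}\omega_j' .
\]
By (\ref{haz}), $E(Y_k\mid s,\F_{k-1})=N^{-1}\sum_l(X_l-X_l')$, and $P(j\in s\setminus s_{k-1})=(1-\pi_j)\omega_j'$. The normal equation for the auxiliary variable $\pi_j\one\{j\in U_l\}$ is $\sum_{j\in U_l}(1-\pi_j)e_j=0$. Therefore
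\[
EX_l=EX_l'=0,\qquad E\Omega_l=En_{lk}=:\nu\asymp n_lr_k/K .
\]
By (\ref{add}), $X_l$ and $X_l'$ have variances at most $CN_l^2/\nu$, while $\Omega_l$ and $n_{lk}$ have variances at most $C\nu$.

For $i,j\in U_l\setminus s_{k-1}$, condition (C5) and (\ref{cond}) give
\[
\frac{\omega_i'}{\omega_j'}P(j\in s,i\notin s\mid\F_{k-1})=P(i\in s,j\notin s\mid\F_{k-1})\{1+O(1/n_l)\}.
\]
Multiplying by $e_j$ and summing over $i$ and $j$ gives $E_k(X_l\Omega_l-n_{lk}X_l')=O(N_l)$. It follows that
\[
\nu E_k(X_l-X_l')=E_k\{X_l(\nu-\Omega_l)+X_l'(n_{lk}-\nu)\}+O(N_l).
\]
By the Cauchy--Schwarz inequality, the right side has $L^1$ norm $O(N_l)$. Summing over strata, $E|E_kY_k|\le CHK/(nr_k)$. The sum over $k\in J$ is at most $CKH(\log b)/n=o(K\sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(a) Put $\beta_i=\epsilon_i/(N\sigma_0\omega_i)$, so that $|\beta_i|\le Cn^{-1/2}$. For fixed real $t$, let $M_t$ be the model in which the law of each $y_i$ is multiplied by $1+t\beta_i$. The symbol $E$ without a subscript refers to $M_0$.

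Expanding $\prod_{i\in A}(1+t\beta_i)$ gives
\[
E_{M_t}\theta_N=E\theta_N+N^{-1}\sum_iE_{M_t}\epsilon_i+O(1/n).
\]
In the Hoeffding decomposition of $\theta_N$ under $M_t$, the terms of order at least two total $O_p(1/N)$. The linear terms differ from $(\epsilon_i-E_{M_t}\epsilon_i)/N$ by independent centred variables of size $O(n^{-1/2}/N)$. Thus, under $M_t$,
\begin{equation}\label{lin}
\theta_N=E\theta_N+\frac1N\sum_{i\in s}\epsilon_i+\sigma_0Z+O_p(1/n),\qquad
Z=\frac1{N\sigma_0}\sum_{i\notin s}\epsilon_i .
\end{equation}

The numbers $\sum_i\pi_iE\beta_i^2$ lie in $[c,1]$. Pass to a subsequence on which they converge to $\kappa$. If $|a_i|\le C/n$, then
\[
\log E_Q\exp\Big\{x\sum_ia_i(\one\{i\in s\}-\pi_i)\Big\}\le Cx^2/n\qquad(|x|\le n).
\]
So (\ref{ent}) and $\Delta=o(n)$ give $\sum_{i\in s}a_i=\sum_i\pi_ia_i+o_p(1)$. Consequently,
\[
\sum_{i\in s}E\beta_i^2\xrightarrow{p}\kappa,\qquad
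E_{M_t}(Z\mid s)\xrightarrow{p}t\kappa,\qquad
\Var_{M_t}(Z\mid s)\xrightarrow{p}1-\kappa .
\]
Given $s$, the variable $Z$ is independent of the observed data and is a sum of independent terms of size $O(n^{-1/2})$. Its conditional law under $M_t$ therefore tends to $N(t\kappa,1-\kappa)$.

Under $M_0$, $X=\sum_{i\in s}\beta_i$ tends in law to $N(0,\kappa)$. The likelihood ratio of the observed data is
\[
\prod_{i\in s}(1+t\beta_i)=\exp\{tX-t^2\kappa/2+o_p(1)\},
\]
and it is bounded in $L^2$. The assumed bound on the length thus holds with probability tending to one under every $M_t$.

Define the statistic $\hat Z$ by writing the midpoint of the interval as $E\theta_N+N^{-1}\sum_{i\in s}\epsilon_i+\sigma_0\hat Z$. Take $\hat Z=0$ if the interval is empty or unbounded. Along a further subsequence, $(X,\hat Z)$ converges in law under $M_0$ to some $(X_*,Z_*)$ in $\mathbb R\times[-\infty,\infty]$.

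Fix $z'>z$, and let $\Psi(u)$ be the $N(0,1-\kappa)$ measure of $[u-z',u+z']$, with $\Psi(\pm\infty)=0$. Coverage is at least $1-\alpha$ under $M_t$, so (\ref{lin}) gives $1-\alpha\le E_{M_t}\Psi(\hat Z-t\kappa)+o(1)$. By uniform integrability and the upper semicontinuity of $\Psi$,
\[
1-\alpha\le E\big[\exp(tX_*-t^2\kappa/2)\,\Psi(Z_*-t\kappa)\big]\quad\text{for every }t .
\]
Integrate over $t$ with respect to $N(0,T^2)$. The exponential weight has mean one. Given $(X_*,Z_*)$, it turns the law of $t$ into a multiple of a normal law with variance $(\kappa+T^{-2})^{-1}$. An interval of given length has the largest normal probability when it is centred at the mean. Hence
\[
1-\alpha\le2\Phi(z'/\varsigma)-1,\qquad\varsigma^2=1-\kappa+\frac{\kappa^2}{\kappa+T^{-2}} .
\]
Letting $T\to\infty$ and $z'\downarrow z$ proves (a).

(b) Changing $y_j$ for $j\ne i$ changes $g_i$ by $O(1/N)$. The Efron--Stein inequality therefore gives $E\|g-\mu-\epsilon\|^2=O(1/N)$. By independence and (\ref{proj}), $E\|\Pi\epsilon\|^2\le Cq/N$. Since $\Pi\mu=\mu$ and $0\le\mu_i\le F$,
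\[
\|f-\mu\|\le\|\Pi(g-\mu)\|=o_p(1).
\]
Thus $\|e-\epsilon\|=o_p(1)$, and the law of large numbers gives $n\sigma^2=n\sigma_0^2+o_p(1)$. Now apply Theorem \ref{t2}, which is uniform over populations satisfying (C4).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
List the units of a possible sample in any order. By (\ref{swap}) and (C1), the odds of including each one, given the inclusion of its predecessors, are at most $Cn/N$. Hence
\[
p_{\max}:=\max_sp(s)\le(Cn/N)(1-c)^{n-1}.
\]

By Theorem \ref{t2} there is a sequence $\varepsilon_n\to0$ with the following property. Uniformly under (C4), the length of $\mathcal C$ is within $\varepsilon_n\sigma$ of $2z_{\alpha/2}\sigma$ with probability tending to one. For each population, consider this event and the two tail errors. If each $y_i$ has $M$ possible values, there are $3M^N$ events in all.

Draw a table containing an independent copy of $(\tau,\xi)$ for each possible sample $s$. Given the table, the design probability of any one event is a sum over $s$ of terms in $[0,p(s)]$. As functions of the table, these terms are independent, and their sum has mean equal to the probability of the event under the randomized method. By Hoeffding's inequality, the sum deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/p_{\max})$. Take
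\[
x=\{p_{\max}\log(6M^N)\}^{1/2}=O(\exp(-c'n)).
\]
By the union bound, some table makes all $3M^N$ deviations at most $x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p1}]
Work in one stratum, and let $d=\sum_{i\in U_l}\pi_i(1-\pi_i)\asymp n_l$. For rejective sampling, H\'ajek \cite[Theorem 5.2]{Ha} proved that, uniformly in $i\ne j$ as $d\to\infty$,
\[
\pi_i\pi_j-\pi_{ij}=d^{-1}\pi_i(1-\pi_i)\pi_j(1-\pi_j)\{1+o(1)\}.
\]
Hence $\pi_{ij}\le\pi_i\pi_j$, and
\[
\frac{a_j}{a_i}=\frac{\pi_j-\pi_{ij}}{\pi_i-\pi_{ij}}=\frac{\omega_j}{\omega_i}\{1+O(1/n_l)\}.
\]
For Rao--Sampford sampling, Sampford (1967) \cite{Sa} proved that $\pi_{ij}\le\pi_i\pi_j$. The factor $\sum_{j\in s}(1-\pi_j)$ is at least $cn_l$ and changes by at most one under an exchange. This proves (C5) for both designs.

For Pareto sampling, integrating over the largest selected variable gives
\[
p(s)=\prod_{i\in s}a_i\sum_{j\in s}\int_0^\infty\frac{t^{n_l-1}\,dt}{(1+a_jt)\prod_{i\in U_l}(1+a_it)} .
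\]
The ratio of any two of these integrals is at most $\max a_i/\min a_i$. So each of the three designs is within a constant factor of a rejective design whose $a_i$ have bounded ratios. This gives (C2).

Let $p'$ be the Poisson design with odds proportional to $a_i$ and mean size $n_l$. An integer mean of a sum of independent Bernoulli variables is a mode (Darroch 1964 \cite{Da}). With Chebyshev's inequality this gives $p'(|s|=n_l)\ge cn_l^{-1/2}$, so $p(s)\le Cn_l^{1/2}p'(s)$. Among product laws, the divergence of $p$ is smallest from the product of its own marginals. Adding over strata, $\Delta\le C\sum_l\log(2n_l)=o(n)$.
\end{proof}

\end{document}
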